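\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bom}{\boldsymbol{\omega}}

\begin{document}

\title{Limits of Reward Mechanisms for Distributed Stochastic Gradient Descent When Two Agents Can Share Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
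\maketitle

\begin{abstract}
A server who pays for minibatch gradients cannot see the data behind them, so she scores each gradient against the others. Such rewards can make cooperation a Nash equilibrium. This paper asks whether any reward can also stop two agents from using the same data point. Under a Dirichlet process prior on the data distribution, the answer is no: in every equilibrium that resists pairs, of every mechanism, nobody collects any data. Under smooth reweightings of this prior, the expected total amount of data is bounded by a constant that does not depend on the budget, the number of agents or the number of rounds. The unavoidable gain from deviating is the cost of one sample, and this is sharp up to a factor $1+O(1/K)$ with $K$ agents. If rewards are of the same order as costs, the gain is a constant fraction of the cost of a large minibatch; this also holds in parametric models such as linear regression. Private data at the server restore cooperation against all coalitions, but the standard deviation of the rewards must then grow linearly in $K$.
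\end{abstract}

\section{Introduction}

In federated learning, a \textit{server} (she) trains a model with gradients computed by \textit{agents} (each one a he) from data that they collect at their own expense. Akbay and Tepedelenlioglu \cite{AT} study the case in which an agent secretly chooses his minibatch size. They reward him for being close to the average of the other gradients. They prove that using the requested size is then a Nash equilibrium in which rewards exactly cover costs.

A minibatch has a second hidden property besides its size: whether its points also appear in somebody else's minibatch. Two agents who share their points can both send correctly computed gradients of the requested size, while the server receives half of the data that she pays them for. A reward for agreement encourages this. The obvious repair is to penalize agents who agree too well. We ask whether this repair, or any other, can work. Our results are as follows.
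\begin{itemize}
\item For a Dirichlet process prior, no mechanism buys a single sample in an equilibrium that resists pairs. For smooth reweightings of that prior, no mechanism buys more than a constant number in expectation (Theorem~\ref{T1}). The mechanism may use unbounded rewards and fines, link the rounds, and ask for raw data.
\item The gain from the best deviation can be pushed down to essentially the cost of one sample, and no further (Theorem~\ref{T2}).
\item If rewards are comparable to costs, the gain is proportional to the minibatch size. This needs only a density for the prior of the population gradient and for the gradient noise, and a finite noise variance (Theorem~\ref{T3}).
\item A server with private data can deter every coalition. We determine the order of the risk that she must impose on the agents to do so (Theorem~\ref{T4}).
\end{itemize}

\subsection{Related Work}

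Scoring a report against other reports is known as peer prediction \cite{MRZ}, and quadratic scores for costly estimation appear in \cite{CDP,AT}. Later work lets an agent manipulate his gradient \cite{Dorner,Chakarov,ChenWang} or fabricate data \cite{CCK,Clinton}. The equilibrium guarantees in these papers concern one deviating agent. Dominant strategy mechanisms for a Gaussian data market are ruled out in \cite{CCK}. That requirement differs from ours, since we let everybody outside the pair keep his strategy. The value of ground truth in peer prediction is studied in \cite{GWL}.

On collusion, Jurca and Faltings \cite{JF} observe that the coalition of all agents cannot be deterred when it can transfer money. They design rewards against smaller coalitions, for binary signals and finitely many states. Han et al.\ \cite{Han} find the coalition sizes, linear in the number of agents, that the mechanism of \cite{MRZ} tolerates when signals are not shared. They also note that this mechanism fails against small coalitions that share signals.

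The closest result that we know is due to Zhao, Chen and Zhou \cite[Theorem A.1]{ZCZ}. They show that mechanisms built from pairwise scores cannot combine strict incentives with a strong form of resistance to side contracts. They conjecture an impossibility for general single-task mechanisms under mild assumptions. Theorem~\ref{T1} proves a statement of this kind in the costly sampling model, for all mechanisms and with coalitions of size two.

Our proofs borrow three ideas. The duality between incentives and undetectable deviations is standard in contract theory; see \cite{Rahman}. Lemma~\ref{L2} is the P\'olya urn rule \cite{BM} when the prior is a Dirichlet process, and in general it is a form of the integration by parts formula for Fleming--Viot processes with selection \cite{EK}. The count that ends the proof of Theorem~\ref{T1}, quadratically many mergers against linearly many branchings, is the one behind the ancestral selection graph \cite{KN}. What we add is that each of these genetic events is a deviation available to at most two agents.

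\subsection{Notational Conventions}

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\Var[\X]=\E\|\X-\E\X\|^2$. For a signed measure $Q$, we write $QF=\int F\,dQ$. If $\Z$ is an array, $\Z^{u\leftarrow w}$ is the same array with entry $u$ replaced by $w$.

\section{System Model}

There are $K\ge2$ agents and $T<\infty$ rounds. Data points lie in a Polish space $\Zs$. Their distribution $\D$ is unknown to everybody and is drawn from a common prior $\Pi$. Given $\D$, all points drawn are i.i.d.

In round $t$, the server broadcasts an iterate $\bth_{t-1}$. Agent $k$ chooses a size $S_{k,t}\in\{0,1,\dots\}$, draws that many points, pays $h(S_{k,t})$, and sends a message. He may instead withdraw from the round before any of its data are drawn. His choices may depend on everything he has seen and on a private random seed. The total amount of data is
\[
N:=\sum\nolimits_{k,t}S_{k,t}.
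\]
In the \textit{cooperative profile}, every agent draws the requested number $\nu_t\geq1$ of points and sends the average $\X_{k,t}$ of their gradients $\g(z):=\nabla_{\bth}\ell(\bth_{t-1};z)$, where $\ell$ is the loss. The population gradient is $\m:=\int\g\,d\D$. We omit $t$ when $T=1$.

\begin{assumption}
We have $h(0)=0$ and $0<c\le h(s+1)-h(s)\le\bar c$ for all $s\ge0$.
\end{assumption}

The standard prior for an unknown distribution is the Dirichlet process $\mathrm{DP}(\alpha,G_0)$, with concentration $\alpha>0$ and base distribution $G_0$ \cite{Ferguson}. We use it through the urn rule \cite{BM}: given any $s$ data points $Z_1,\dots,Z_s$, another point has the conditional law
\begin{equation}\label{urn}
\frac{\alpha G_0+\delta_{Z_1}+\dots+\delta_{Z_s}}{\alpha+s}.
\end{equation}
Our main theorem covers a much larger class.

\begin{definition}
A prior is \textit{$(\alpha,\beta)$-regular} if its density with respect to some $\mathrm{DP}(\alpha,G_0)$ is proportional to $e^{\Phi}$, where
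\[
\Phi(\D)=\sum_{r\ge1}\int\varphi_r\,d\D^{\otimes r},\qquad \beta:=\sum_{r\ge1}r^2b_r<\infty,
\]
and each $\varphi_r:\Zs^r\to[0,b_r]$ is symmetric and measurable.
\end{definition}

\begin{lemma}\label{L1}
Let $\mathbf f:\Zs\to\R^j$ be bounded and measurable, and let $\Psi\in C^\infty(\R^j)$. The prior with density proportional to $\exp\Psi(\int\mathbf f\,d\D)$ with respect to $\mathrm{DP}(\alpha,G_0)$ is regular. In particular, if $\Zs$ is finite, every prior with a smooth positive density on the closed simplex is regular.
\end{lemma}

All proofs are given in the appendices.

\section{Problem Formulation}

A \textit{reward mechanism} pays agent $k$ an amount $R_k\in\R$, which is any measurable function of all messages in all rounds and of the server's random seed. The seeds are independent of $\D$ and of the data. Except in Theorem~\ref{T4}, the server has no data of her own. The utility of agent $k$ is
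\[
u_k:=\E\Big[R_k-\sum\nolimits_th(S_{k,t})\Big],
\]
where the expectation includes the prior. We consider strategies under which these quantities are integrable.

The members of a \textit{coalition} $\C$ may show each other what they observe and choose their actions jointly. Each pays for the points that he draws.

\begin{definition}
The \textit{gain} of a deviation by $\C$ is the increase of $\sum_{k\in\C}u_k$ when all other agents keep their strategies. The \textit{collusion gap} $\Gamma\ge0$ of a profile is the supremum of the gains over all deviations with $|\C|\le2$. The profile is \textit{pair-proof} if $\Gamma=0$.
\end{definition}

A lump-sum transfer lets both members benefit from a positive gain. If the mechanism and the profile are symmetric, tossing a coin for the two roles does the same. We call a mechanism \textit{budget balanced} if every $u_k$ is zero in the cooperative profile.

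As an illustration, take the reward of \cite{AT}:
\begin{equation}\label{ATmech}
R_k=h(\nu)+h'(\nu)\Big(\frac{\nu K}{K-1}-\frac{\nu^2}{\sigma^2}\|\X_k-\widehat\m_{-k}\|^2\Big).
\end{equation}
Here $\widehat\m_{-k}$ averages the other gradients, and $\sigma^2$ is the variance of a single gradient. If two agents use the same minibatch, the expected squared distance of each falls from $\frac{\sigma^2}{\nu}\frac{K}{K-1}$ to $\frac{\sigma^2}{\nu}\frac{K-2}{K-1}$. They save a minibatch and are also paid more. Our question is whether another mechanism can achieve $\Gamma=0$, and if not, how small $\Gamma$ can be.

\section{Limits of Reward Mechanism Design}

Let $\Z=(Z_u)_{u\in\U}$ be a finite array of data points under a regular prior, and let $P$ be its law. We call the indices \textit{cells}, and consider three ways of tampering with a cell $u$.
\begin{itemize}
\item \textit{Copy:} replace $Z_u$ by $Z_v$, where $v\neq u$. The resulting law is $P_{uv}$.
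\item \textit{Invent:} replace $Z_u$ by an independent draw from $G_0$. The resulting law is $P_u^0$.
\item \textit{Select:} for $r\ge1$ with $b_r>0$, draw further data points $W_1,\dots,W_r$, and replace $Z_u$ by $W_1$ with probability $\varphi_r(W_1,\dots,W_r)/b_r$. The resulting law is $P_u^r$.
\end{itemize}
The next lemma says that honest data are an exact mixture of tampered data.

\begin{lemma}\label{L2}
We have $P_{uv}=P_{vu}$, and for every cell $u$,
\begin{equation}\label{key}
\sum_{v\ne u}(P_{uv}-P)+\alpha(P_u^0-P)+\sum_{r\ge1}rb_r(P_u^r-P)=0.
\end{equation}
\end{lemma}

Identity \eqref{key} shows that the reward of an agent who tampers cannot fall on average. This alone is not enough, because the server could deter copying by fining the agent who is copied. The symmetry $P_{uv}=P_{vu}$ removes this option, since she cannot tell who copied whom.

\begin{theorem}\label{T1}
Let the prior be $(\alpha,\beta)$-regular. Consider any $K$ and $T$, any mechanism, and any profile whose minibatch sizes are bounded.
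\begin{enumerate}
\item[(a)] If the profile is pair-proof, then
\[
\E N\le1+2\beta\bar c/c.
\]
If moreover $\beta\bar c<\alpha c$, and in particular for a Dirichlet process, then $N=0$ almost surely.
\item[(b)] If the minibatch sizes are deterministic and $N\ge2$, then $\Gamma\ge c-4\beta\bar c/(N-1)$.
\end{enumerate}
\end{theorem}

Part (a) includes asymmetric, randomized, adaptive and untruthful profiles. For $\beta>0$, the proof lets a deviating agent draw extra points. For a Dirichlet process it does not. In that case $\bar c$ is not needed, and the theorem also holds when minibatch sizes are capped, as they are in \cite{AT}.

The lower bound of one sample in part (b) cannot be improved in general.

\begin{theorem}\label{T2}
Let $T=1$, $h(s)=cs$, $\Zs=\{0,1\}$ and $\g(0)\ne\g(1)$, and let $\D(\{1\})$ be uniform on $[0,1]$. Suppose that minibatch sizes are capped at $n\ge\nu$, and that $K\ge4n+2$. Under every mechanism the cooperative profile has $\Gamma\ge c$, and under some budget balanced mechanism it has
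\[
\Gamma\le c\Big(1+\frac{12}{K-1}\Big).
\]
\end{theorem}

One sample is a small part of a large minibatch, so a server might hope to settle for an approximate equilibrium. However, Theorem~\ref{T2} places no limit on the size of the rewards. The next result shows what happens, for continuous gradients, when rewards are comparable to costs. It uses only \textit{reuse deviations}: one agent draws fewer than $\nu$ points and completes his minibatch with copies of his own points or of one partner's points. He then reports its average correctly.

\begin{theorem}\label{T3}
Let $T=1$, and fix $K$ and any prior under which $\m$ has a density on $\R^d$. Suppose that, for almost every $\D$, the gradient $\g(Z)$ with $Z\sim\D$ has a density and finite variance. For each $\nu$, take a mechanism such that $\E R_k^2\le(Bc\nu)^2$ for all $k$, under cooperation and under every reuse deviation. Then the cooperative profiles satisfy
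\[
\liminf_{\nu\to\infty}\frac{\Gamma}{c\nu}\ge\min\Big\{\frac1{8\sqrt d},\frac1{40Bd}\Big\}.
\]
\end{theorem}

The bound does not depend on $K$, so a large honest majority does not remove the problem.

Finally, suppose that the server has $n_0\ge1$ private data points with average gradient $\Y$. Let the prior be $\mathrm{DP}(\alpha,G_0)$. Subtracting a known vector from all gradients, assume $\int\g\,dG_0=0$. Assume also that $\sigma^2:=\frac{\alpha}{\alpha+1}\int\|\g\|^2dG_0$, the prior mean of the gradient variance, is positive and finite. Define
\begin{equation}\label{mech}
R_k=R_0-\frac{c\nu^2}{\sigma^2}(\X_k-\Y)^{\!\top}\Big(\sum_{l=1}^K\X_l-\Big(K+\frac{2\alpha}\nu\Big)\Y\Big).
\end{equation}
The constant $R_0$ is chosen for budget balance, and nobody is paid if somebody withdraws. In contrast to \eqref{ATmech}, this reward penalizes an agent for erring in the same direction as his peers.

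\begin{theorem}\label{T4}
In this setting, let $T=1$ and $h(s)=cs$.
\begin{enumerate}
\item[(a)] Under \eqref{mech}, no coalition of any size gains by deviating from the cooperative profile.
\item[(b)] Let $\Zs$ have $q<\infty$ points, all charged by $G_0$. Every mechanism that uses the $n_0$ private points and makes cooperation pair-proof has
\[
\max_k\sqrt{\Var[R_k]}\ge\frac{c\nu K}{4}\sqrt{\frac{\nu}{(q-1)n_0}}.
\]
For $\nu\le n_0\le K\nu$, mechanism \eqref{mech} attains this bound up to a factor that depends only on $\alpha$, $G_0$ and $\g$.
\end{enumerate}
\end{theorem}

Thus, even if the server collects as much data as all agents together, the standard deviation of some reward is at least of order $\sqrt K$ times that agent's cost.

\section{Examples}

We apply the results to the two learning tasks of \cite{AT}. The statements here are calculations, not simulations.

In their linear regression task, $\g=2\mathbf A(\mathbf A^\top(\bth-\bth^*)-\zeta)$, where the feature vector $\mathbf A$ and the label noise $\zeta$ are independent standard Gaussians. This gradient has a density and finite variance, and $\m=2(\bth-\bth^*)$. Theorem~\ref{T3} therefore applies whenever the prior of $\bth^*$ has a density. It also applies when the gradient is $\m$ plus independent noise with a known density and finite variance. Hence knowledge of $\sigma^2$, which \eqref{ATmech} assumes, does not avoid the obstruction. With the values $K=10$, $\nu=8$ and $h'(\nu)=1$ of \cite{AT}, a pair that shares a minibatch under \eqref{ATmech} saves eight samples and receives an additional $32/9$ in each round.

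For logistic regression, suppose that the records take finitely many values, and that the prior on their joint distribution has a smooth positive density on the simplex. By Lemma~\ref{L1} and Theorem~\ref{T1}, no mechanism makes cooperation pair-proof once $K\sum_t\nu_t>1+2\beta\bar c/c$. For the uniform prior, no pair-proof profile collects any records.

\section{Conclusion}

Rewards based on peers can control the size of a minibatch, but for the priors studied here they cannot at the same time keep different minibatches independent. The reason is that a fresh data point is distributed as a mixture of copied, invented and selected points, and the server cannot see the direction of a copy. Two questions remain open. We do not know whether the bound of Theorem~\ref{T1}(a), which allows unbounded rewards, extends to parametric priors. We also do not know the best dependence on $B$ and $d$ in Theorem~\ref{T3}.

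\newpage
\onecolumn
\appendices
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{L1}}

\begin{proof}
After rescaling $\mathbf f$ and multiplying $\Psi$ by a cutoff, we may assume that $\|\mathbf f\|\le1$ and that $\Psi$ has compact support. Then $\Psi(\mathbf x)=\int\widehat\Psi(\bom)e^{\mathrm i\bom^\top\mathbf x}d\bom$, with $\widehat\Psi$ rapidly decreasing. Put $\lambda=1+\|\bom\|^2$. The exponential series gives
\[
\exp\Big(\mathrm i\bom^\top\!\int\mathbf f\,d\D\Big)=\sum_{r\ge0}\frac{e^{-\lambda}}{r!}\int\prod_{i=1}^r\big(\lambda+\mathrm i\bom^\top\mathbf f(z_i)\big)\,d\D^{\otimes r}.
\]
Multiply by $\widehat\Psi$, integrate over $\bom$, and take real parts. This writes $\Psi(\int\mathbf f\,d\D)$ as $\sum_{r\ge0}\int\varphi_r\,d\D^{\otimes r}$ with symmetric $\varphi_r$. Since $|\lambda+\mathrm i\bom^\top\mathbf f|\le\lambda+\frac12$, the series converges absolutely and
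\[
\sum_rr^2\|\varphi_r\|_\infty\le e^{1/2}\int|\widehat\Psi(\bom)|\big(\lambda+\tfrac12\big)\big(\lambda+\tfrac32\big)\,d\bom<\infty.
\]
Dropping $\varphi_0$ and adding $\|\varphi_r\|_\infty$ to $\varphi_r$ changes only the normalizing constant. Thus the prior is regular, with $b_r=2\|\varphi_r\|_\infty$.

For finite $\Zs$, let $\mathbf f(z)$ be the unit vector indexed by $z$, let $G_0$ be uniform, and let $\alpha=|\Zs|$. The Dirichlet process is then the uniform distribution on the simplex, and we take $\Psi$ to be a smooth extension of the log density.
\end{proof}

\section{Proof of Lemma~\ref{L2}}

\begin{proof}
Under both $P_{uv}$ and $P_{vu}$, the array consists of $|\U|-1$ conditionally i.i.d.\ points, one of which fills both $u$ and $v$. So the two laws are equal.

Fix $u$ and a bounded measurable function $F$ of the array. Write $\E_\D$ for expectation given $\D$, and $\E_0$ for expectation under $\mathrm{DP}(\alpha,G_0)$. Define
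\[
f_\D(w):=\E_\D[F(\Z^{u\leftarrow w})-F(\Z)],\qquad
a(\D):=\sum_{v\ne u}\E_\D[F(\Z^{u\leftarrow Z_v})-F(\Z)]+\alpha\int f_\D\,dG_0.
\]
Both are bounded, and $\int f_\D\,d\D=0$. For a function $H$ of $\D$, let
\[
\partial H(\D):=\frac d{d\epsilon}H\big((1+\epsilon f_\D)\D\big)\Big|_{\epsilon=0}.
\]
If $H(\D)=\int\psi\,d\D^{\otimes r}$ with $\psi$ bounded, then $\partial H(\D)=\sum_{i=1}^r\E_\D[\psi(W_1,\dots,W_r)f_\D(W_i)]$, where the $W_i$ are further data points.

Apply the urn rule \eqref{urn} to $Z_u$, conditionally on the other cells and on $W_1,\dots,W_r$. With $\psi=\psi(W_1,\dots,W_r)$, it gives
\[
\E_0\bigg[\psi\cdot\Big(\sum_{v\ne u}F(\Z^{u\leftarrow Z_v})+\alpha\int F(\Z^{u\leftarrow w})\,G_0(dw)+\sum_{i=1}^rF(\Z^{u\leftarrow W_i})-(|\U|-1+\alpha+r)F(\Z)\Big)\bigg]=0.
\]
Conditioning on $\D$ turns this into
\begin{equation}\label{ibp}
\E_0[Ha+\partial H]=0.
\end{equation}

Finite sums of such functions $H$ form an algebra, on which \eqref{ibp} holds by linearity. Let $\Phi_j$ be the sum of the first $j$ terms of $\Phi$, and let $H_j=\sum_{i\le j}\Phi_j^i/i!$. Because $\sum_rrb_r<\infty$, we have $H_j\to e^\Phi$ and $\partial H_j\to e^\Phi\partial\Phi$ uniformly. Here, by the symmetry of $\varphi_r$,
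\[
\partial\Phi(\D)=\sum_{r\ge1}r\,\E_\D\big[\varphi_r(W_1,\dots,W_r)\big(F(\Z^{u\leftarrow W_1})-F(\Z)\big)\big].
\]
Passing to the limit in \eqref{ibp} gives $\E[a+\partial\Phi]=0$ under $\Pi$. This is \eqref{key} applied to $F$.
\end{proof}

\section{Proof of Theorem~\ref{T1}}\label{AppT1}

\begin{proof}
Let $n$ bound the minibatch sizes of the profile. Let $\U$ consist of the cells $u=(k,t,i)$ with $1\le i\le n$, and call $k(u):=k$ the owner of $u$. We generate the play by filling all cells in advance and showing agent $k$ the first $S_{k,t}$ cells of his round $t$. Let $O_u$ be the event that $u$ is opened in this way, so that $N=\sum_u\mathbf 1_{O_u}$. The event $O_u$ depends only on the seeds and on cells of earlier rounds. Let $F_k(\mathbf z)$ be the reward minus the cost of agent $k$ when the profile is run on the array $\mathbf z$, averaged over the seeds. Then $u_k=PF_k$.

We define three families of deviations. In each, the deviating agents run their original strategies on modified data.

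\textit{Copy.} Take an unordered pair of cells $\{u,v\}$, labeled so that the round of $v$ is not earlier than that of $u$. If both are to be opened, the owner of $v$ draws one point fewer and uses the content of $u$ in cell $v$. This is feasible, because sizes are chosen before the data of a round are seen and the owners can communicate. The messages have the same law as when the profile is run on an array with law $P_{uv}$: in both cases the common value is a fresh point when it is first read, and is repeated if it is read again. At least $c$ is saved on $O_u\cap O_v$. This event does not depend on cell $v$, so its probability is the same as under $P$.

Give this deviation weight $w_{uv}=1$ if the owners differ, and $w_{uv}=2$ if they coincide. In both cases its gain $\gamma_{uv}$ satisfies
\[
w_{uv}\gamma_{uv}\ge(P_{uv}-P)F_{k(u)}+(P_{vu}-P)F_{k(v)}+w_{uv}\,c\Pr(O_u\cap O_v).
\]

\textit{Invent.} If $u$ is to be opened, its owner draws one point fewer and simulates the missing point from $G_0$. The weight is $\alpha$, and the gain is at least $(P_u^0-P)F_{k(u)}+c\Pr(O_u)$.

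\textit{Select.} If $u$ is to be opened, its owner draws $r$ extra points and applies the replacement rule that defines $P_u^r$. The weight is $rb_r$, and the gain is at least $(P_u^r-P)F_{k(u)}-r\bar c\Pr(O_u)$.

For each $u$, identity \eqref{key} says that the weighted sum of the tampered laws is a finite multiple of $P$. Hence all these deviations have integrable utilities, and the sums below converge absolutely. Add up the weighted gains, and group the terms containing $F$ by the cell $u$. Each group is the left side of \eqref{key} applied to $F_{k(u)}$, so it vanishes. Indexing the deviations by $j$ and using $w_{uv}\ge1$, we obtain
\begin{equation}\label{sumgain}
\sum_jw_j\gamma_j\ge c\,\E\binom N2+(\alpha c-\beta\bar c)\,\E N.
\end{equation}

(a) If the profile is pair-proof, the left side is at most zero. When $\beta\bar c<\alpha c$, this forces $\E N=0$. In general, Jensen's inequality gives $\frac c2\,\E N\,(\E N-1)\le\beta\bar c\,\E N$, which proves the bound.

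(b) Keep only the $N$ cells that are opened. The copy and invent deviations have total weight $W\ge\binom N2$, and each saves at least $c$. The select deviations have total weight $W'\le\beta N$. The same cancellation gives $(W+W')\Gamma\ge cW-\beta\bar cN$. Therefore
\[
\Gamma\ge c-\frac{cW'+\beta\bar cN}{W+W'}\ge c-\frac{4\beta\bar c}{N-1}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{T2}}

\begin{proof}
The prior is a Dirichlet process with $\alpha=2$, so $\Gamma\ge c$ by Theorem~\ref{T1}(b). For the upper bound, we determine all mixtures of deviations that no reward can detect.

\textit{Step 1: Duality.} Let $p=\D(\{1\})$. A cooperative gradient determines the number $x\in\{0,\dots,\nu\}$ of ones in the minibatch. Every other message is treated as $x=0$. Write $\bar x=x/\nu$. In this proof, $P$ is the $\mathrm{Bin}(\nu,p)$ law, primes denote derivatives in $p$, and integrals are over $p\in[0,1]$.

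We use rewards $R_k=\rho(x_k;x_{-k})$, with $\rho$ symmetric in its last $K-1$ arguments, and pay nobody if somebody withdraws. Adding a constant to $\rho$ gives budget balance, after which withdrawal has no positive gain. So we may ignore withdrawal.

It suffices to consider the finitely many deterministic deviations $j$ of $\{1\}$ and of $\{1,2\}$. Deviation $j$ draws $s_j$ points in total. Given $p$, its reports have a law $Q_j$ that is polynomial in $p$, of degree at most $2n$. Its gain is $L_j(\rho)+c\delta_j$, where $L_j$ is linear, $\delta_j=\nu-s_j$ for one agent, and $\delta_j=2\nu-s_j$ for a pair. The cooperative strategy is among these deviations, so the largest gain is nonnegative. Linear programming duality gives
\[
\min_\rho\max_j\,[L_j(\rho)+c\delta_j]=c\max\Big\{\sum_jw_j\delta_j:\ w_j\ge0,\ \sum_jw_j=1,\ \sum_jw_jL_j=0\Big\}.
\]
Fix a feasible $w$, and let $\omega\le1$ be the total weight of the pair deviations. Put
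\[
D_1=\sum_{j\text{ single}}w_j(Q_j-P),\qquad D_2=\sum_{j\text{ pair}}w_j(Q_j-P\otimes P).
\]
Swapping the two reports of a pair changes neither $L_j$ nor $\delta_j$, so we may assume that $D_2$ is symmetric. The constraint on $w$ becomes
\begin{equation}\label{bal}
\int\big(D_1\otimes P^{\otimes(K-1)}+2D_2\otimes P^{\otimes(K-2)}\big)\rho\ dp=0\quad\text{for every }\rho.
\end{equation}

\textit{Step 2: Solving the constraint.} For functions $\phi,\psi$ on $\{0,\dots,\nu\}$, write $D_2(\phi,\psi)=D_2(\phi\otimes\psi)$, and define the polynomials
\[
U_\phi=\tfrac{K-1}2D_1\phi+(K-1)D_2(\phi,1),\qquad V_\phi=D_2(\phi,\bar x)-pD_2(\phi,1),\qquad M_{\phi\psi}=D_2(\phi,\psi)-D_2(\phi,1)P\psi.
\]
For $0\le J\le K-2$, let $\rho$ be $\phi(x_1)$ times the average of $\psi(x_{l_0})\bar x_{l_1}\cdots\bar x_{l_J}$ over distinct $l_0,\dots,l_J\in\{2,\dots,K\}$. Agent $2$ is $l_0$ with probability $1/(K-1)$, and is among $l_1,\dots,l_J$ with probability $J/(K-1)$. Hence \eqref{bal}, multiplied by $(K-1)/2$, reads
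\begin{equation}\label{test}
\int\big[(fU_\phi+f'V_\phi)P\psi+fM_{\phi\psi}\big]\,dp=0
\end{equation}
for $f=p^J$. By linearity it holds for every polynomial $f$ of degree at most $4n\le K-2$.

Taking $\psi=1$ gives
\begin{equation}\label{test1}
\int(fU_\phi+f'V_\phi)\,dp=0.
\end{equation}
Choose $f=p(1-p)(U_\phi-V_\phi')$, of degree at most $2n+2\le4n$, and integrate by parts. This gives $U_\phi=V_\phi'$. The choices $f=p$ and $f=1-p$ then give $V_\phi(1)=V_\phi(0)=0$.

Next, take $f=M_{\phi\psi}-V_\phi(P\psi)'$, of degree at most $2n+\nu$. The product $fP\psi$ has degree at most $4n$, so \eqref{test1} applies to it. Subtracting the result from \eqref{test} gives $\int f^2dp=0$. Thus $M_{\phi\psi}=V_\phi(P\psi)'$.

Both $D_1$ and $D_2$ have total mass zero, so $U_1=0$ and hence $V_1=0$. It follows that $D_2(1,\psi)=M_{1\psi}=0$, and by symmetry $D_2(\phi,1)=0$. Consequently $D_2(\phi,\psi)=V_\phi(P\psi)'$. With $A:=V_{\bar x}$, symmetry gives $V_\phi=D_2(\bar x,\phi)=A(P\phi)'$. We have shown that
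\begin{equation}\label{struct}
D_2=A\,P'\otimes P',\qquad D_1=\frac2{K-1}(AP')',\qquad A(0)=A(1)=0.
\end{equation}
The measure $D_2+\omega P\otimes P$ is nonnegative. Evaluating it at the reports $(0,\nu)$ yields
\begin{equation}\label{Abound}
\nu^2A(p)\le\omega\,p(1-p).
\end{equation}

\textit{Step 3: Savings of pairs.} Let $E$ be the event that the pair's reports differ from $(0,0)$. By \eqref{struct},
\[
\sum_{j\text{ pair}}w_jQ_j(E)=\omega\big(1-(1-p)^{2\nu}\big)-\nu^2A(p)(1-p)^{2\nu-2}.
\]
This vanishes at $p=0$. So every pair deviation of positive weight reports $(0,0)$ when it sees no ones, which implies $Q_j(E)\le s_jp$. Divide by $p$, let $p\to0$, and use \eqref{Abound}. We get $\sum_{j\text{ pair}}w_js_j\ge(2\nu-1)\omega$, that is, $\sum_{j\text{ pair}}w_j\delta_j\le\omega$.

\textit{Step 4: Savings of single agents.} Under the uniform prior, the least mean squared error for estimating $p$ from $s$ points is $1/(6(s+2))$. For $s=\nu$ it is attained by $\hat p(x)=(x+1)/(\nu+2)$. By convexity in $s$,
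\[
\int D_1(\hat p-p)^2\,dp\ge\sum_{j\text{ single}}w_j\Big(\frac1{6(s_j+2)}-\frac1{6(\nu+2)}\Big)\ge\frac1{6(\nu+2)^2}\sum_{j\text{ single}}w_j\delta_j.
\]
By \eqref{struct} and integration by parts, the left side equals $\frac4{K-1}\frac\nu{\nu+2}\int A\,dp$. By \eqref{Abound}, $\int A\,dp\le\omega/(6\nu^2)$. Hence
\[
\sum_{j\text{ single}}w_j\delta_j\le\frac{4(\nu+2)\omega}{\nu(K-1)}\le\frac{12\omega}{K-1}.
\]
Adding the bounds of Steps 3 and 4 proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{T3}}

\begin{proof}
Put $\epsilon=\min\{1/(4\sqrt d),1/(20Bd)\}$ and $j=\lfloor\epsilon\nu\rfloor$. For $k\le l$, define deviation $(k,l)$ as follows. Agent $l$ draws $\nu-j$ points and completes his minibatch with copies of the first $j$ points of agent $k$. This saves at least $cj$. Let $P_{kl}=P_{lk}$ be the law of the reports under this deviation, and let $P$ be their cooperative law. The changes in the rewards of the deviating coalitions, summed over these $K(K+1)/2$ deviations, equal
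\[
\Delta:=\sum_{k=1}^K\sum_{l=1}^K(P_{kl}-P)R_k.
\]
We will show that
\begin{equation}\label{Delta}
\liminf_{\nu\to\infty}\frac\Delta{c\nu}\ge-5K^2Bd\epsilon^2.
\end{equation}
Averaging over the deviations then gives $\liminf\Gamma/(c\nu)\ge\epsilon-10Bd\epsilon^2\ge\epsilon/2$, which is the claim.

\textit{Step 1: Reduction to Gaussian reports.} Let $r_k$ be $R_k/(c\nu)$ clipped to $[-H,H]$. Clipping changes each expectation by at most $B^2/H$. Since we can let $H\to\infty$ at the end, it suffices to prove the bound in \eqref{Delta} for $\sum_{k,l}(P_{kl}-P)r_k$, with $H$ fixed.

We use Prokhorov's theorem in its multivariate form (see \cite{BC}): normalized centered sums of i.i.d.\ vectors with a density and finite covariance converge to their Gaussian limit in total variation. Let $\Sigma=\Sigma(\D)$ be the covariance of $\g(Z)$, which is nonsingular because $\g(Z)$ has a density. Put $\bxi_k=\sqrt\nu(\X_k-\m)$. Given $\D$, apply the theorem separately to the block of reused points and to the remaining block of each agent. Under deviation $(k,l)$, the vector $\bxi=(\bxi_1,\dots,\bxi_K)$ converges in total variation to
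\[
\mathcal N\big(\mathbf 0,\ (I+\epsilon(\mathbf e_k\mathbf e_l^\top+\mathbf e_l\mathbf e_k^\top))\otimes\Sigma\big),
\]
where the $\mathbf e_k$ are the unit vectors of $\R^K$. Under cooperation, it converges to $\mathcal N(\mathbf 0,I\otimes\Sigma)$. By dominated convergence over $\D$, we may replace these conditional laws by their limits, with error $o(1)$. Write $\widetilde\E$ for expectation in the resulting cooperative model. Then $\widetilde\E r_k^2\le B^2+o(1)$.

\textit{Step 2: Linearization.} Given $\D$, write the Gaussian likelihood ratio of deviation $(k,l)$ against cooperation as
\[
L_{kl}=1+\epsilon s_{kl}+\tau_{kl},\qquad s_{kl}:=\bxi_k^\top\Sigma^{-1}\bxi_l-d\,\mathbf 1\{k=l\}.
\]
Gaussian integration gives $\widetilde\E L_{kl}^2=(1-\epsilon^2)^{-d}$ and $\widetilde\E s_{kl}^2=d$ for $k\ne l$. It gives $\widetilde\E L_{kk}^2=(1-4\epsilon^2)^{-d/2}$ and $\widetilde\E s_{kk}^2=2d$. In both cases $\widetilde\E s_{kl}=0$ and $\widetilde\E[L_{kl}s_{kl}]=\epsilon\widetilde\E s_{kl}^2$, so $\tau_{kl}$ is orthogonal to $1$ and to $s_{kl}$. Hence $\widetilde\E\tau_{kl}^2$ is the binomial series of $\widetilde\E L_{kl}^2$ without its first two terms. Since $4d\epsilon^2\le\frac14$,
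\[
\widetilde\E\tau_{kl}^2\le\sum_{i\ge2}(4d\epsilon^2)^i\le(5d\epsilon^2)^2.
\]
By the Cauchy--Schwarz inequality, $|\widetilde\E[r_k\tau_{kl}]|\le5Bd\epsilon^2+o(1)$. To prove \eqref{Delta}, it remains to show that $\widetilde\E[r_k\sum_ls_{kl}]\to0$ for each $k$.

\textit{Step 3: The linear term vanishes.} Fix $k$. Let $\phi_\Sigma$ be the density of $\mathcal N(\mathbf 0,I\otimes\Sigma)$, and let $\partial_{l,b}$ be the derivative in coordinate $b$ of $\bxi_l$. Then
\[
f_\Sigma:=\phi_\Sigma\sum_ls_{kl}=\sum_{a,b}\Sigma_{ab}\Big(\sum_l\partial_{l,b}\Big)\partial_{k,a}\phi_\Sigma.
\]
Use the coordinates $\mathbf y=\bxi_1$ and $\boldsymbol\eta_l=\bxi_l-\bxi_1$, so that $\boldsymbol\eta_1=\mathbf 0$. In these coordinates $\sum_l\partial_{l,b}=\partial/\partial y_b$. Thus $\int f_\Sigma\,d\mathbf y=0$ for every $\boldsymbol\eta$. For fixed $\Sigma$ and any $\pi\in L^1(\R^d)$, the substitution $\mathbf x=\m+\mathbf y/\sqrt\nu$ therefore gives
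\[
\iint\pi(\m)\,r_k\Big(\big(\m+\tfrac{\bxi_l}{\sqrt\nu}\big)_l\Big)f_\Sigma\,d\bxi\,d\m
=\iiint\Big[\pi\big(\mathbf x-\tfrac{\mathbf y}{\sqrt\nu}\big)-\pi(\mathbf x)\Big]\,r_k\Big(\big(\mathbf x+\tfrac{\boldsymbol\eta_l}{\sqrt\nu}\big)_l\Big)f_\Sigma\,d\mathbf y\,d\boldsymbol\eta\,d\mathbf x.
\]
Its absolute value is at most $H\int\|\pi(\cdot-\mathbf y/\sqrt\nu)-\pi\|_1\,|f_\Sigma|\,d\bxi$. This tends to zero by continuity of translations in $L^1$ and dominated convergence.

Finally, $\Sigma$ is random and may depend on $\m$. The map $\Sigma\mapsto f_\Sigma$ is continuous into $L^1$ and has constant norm. So for any $\delta>0$ there is a positive definite $\Sigma'(\D)$, taking finitely many values, with $\E\|f_\Sigma-f_{\Sigma'}\|_1\le\delta$. Restricted to each level set of $\Sigma'$, the law of $\m$ has an integrable density $\pi$, and the previous paragraph applies. Hence $\limsup|\widetilde\E[r_k\sum_ls_{kl}]|\le H\delta$. Letting $\delta\to0$ completes the proof.
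\end{proof}

\section{Proof of Theorem~\ref{T4}}

\begin{proof}
(a) Withdrawal gives a coalition at most zero, which is its cooperative utility. Consider a coalition $\C$ of size $\kappa$ that does not withdraw. Conditioning on its seeds, we may assume that it draws a fixed total number $s$ of points. Put $\X_\C=\sum_{k\in\C}\X_k$, $a=c\nu^2/\sigma^2$ and $\lambda=\kappa+\alpha/\nu$. Up to terms that the coalition does not influence, its total reward is
\[
-a\|\X_\C\|^2-a\,\X_\C^\top\Big(\sum_{l\notin\C}\X_l-\Big(K+\kappa+\frac{2\alpha}\nu\Big)\Y\Big).
\]
Given $\D$, the vector in parentheses is independent of the coalition's data and has mean $-2\lambda\m$. By \eqref{urn}, the posterior mean of $\m$ given these data is $\widehat\m_s=\sum_{i\le s}\g(Z_i)/(s+\alpha)$. So the conditional expectation of the display is
\[
-a\|\X_\C-\lambda\widehat\m_s\|^2+a\lambda^2\|\widehat\m_s\|^2.
\]
Also by \eqref{urn}, $\E[\g(Z_1)^\top\g(Z_2)]=\sigma^2/\alpha$ and $\E\|\g(Z_1)\|^2=\sigma^2+\sigma^2/\alpha$. Hence $\E\|\widehat\m_s\|^2=\sigma^2\big(\frac1\alpha-\frac1{s+\alpha}\big)$. Up to a constant, the coalition's utility is therefore
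\[
-a\,\E\|\X_\C-\lambda\widehat\m_s\|^2-c\Big(\frac{(\kappa\nu+\alpha)^2}{s+\alpha}+s\Big).
\]
The second term is largest at $s=\kappa\nu$. For this $s$, we have $\lambda\widehat\m_s=\frac1\nu\sum_i\g(Z_i)$, which is the cooperative value of $\X_\C$. Thus cooperation maximizes both terms.

(b) Apply Lemma~\ref{L2} to the array formed by the $K\nu$ cells of the agents and the $n_0$ cells of the server. For each cell $u$ of an agent, apply \eqref{key} to $R_{k(u)}$, and sum over these $u$.

The terms that involve no cell of the server are the reward changes of the copy and invent deviations in Appendix~\ref{AppT1}, with the weights given there. These deviations have total weight at least $\binom{K\nu}2$. Each saves $c$, so by pair-proofness each lowers the reward of its coalition by at least $c$. The remaining terms must compensate:
\[
\sum_k\E[R_k\Lambda_k]\ge c\binom{K\nu}2\ge\frac{cK^2\nu^2}4,\qquad
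\Lambda_k:=\sum_{u\text{ of agent }k}\ \sum_{v\text{ of the server}}\Big(\frac{\mathbf 1\{Z_u=Z_v\}}{\D(\{Z_u\})}-1\Big).
\]
Here we used that, given $\D$, the copied array has density $\mathbf 1\{Z_u=Z_v\}/\D(\{Z_u\})$ with respect to the honest one.

Given $\D$, each summand of $\Lambda_k$ has variance $q-1$, and has mean zero conditionally on either of its two arguments. The summands are thus orthogonal, so $\E\Lambda_k=0$ and $\E\Lambda_k^2=\nu n_0(q-1)$. The Cauchy--Schwarz inequality gives
\[
K\max_k\sqrt{\Var[R_k]}\,\sqrt{\nu n_0(q-1)}\ge\frac{cK^2\nu^2}4,
\]
which is the lower bound.

For the upper bound, $\g$ is bounded, so an average of $s$ gradients is within $O(s^{-1/2})$ of $\m$ in $L^4$. Let $\nu\le n_0\le K\nu$. The first vector factor in \eqref{mech} then has $L^4$ norm $O(\nu^{-1/2})$. The second has $L^4$ norm $O(\sqrt{K/\nu}+K/\sqrt{n_0}+1/\nu)=O(K/\sqrt{n_0})$. By the Cauchy--Schwarz inequality, $\sqrt{\Var[R_k]}=O(c\nu K\sqrt{\nu/n_0})$.
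\end{proof}

\end{document}
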